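# Stochastic Comparison of Two Level Processor Sharing with Processor Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Poisson arrivals and hyper-exponential job sizes, Two Level Processor Sharing (TLPS) is known to keep no more jobs on average than Processor Sharing (PS). We ask whether this gain is paid for by more frequent long queues, and we prove that it is not. Let the job sizes be i.i.d. with a log-convex density, for instance a hyper-exponential one. Then, for every threshold and every sequence of arrival times, the two systems can be coupled so that TLPS never holds more jobs than PS. If the sizes only have a decreasing hazard rate, the queue lengths are stochastically ordered at each fixed time. Each condition is also necessary for its conclusion to hold for all thresholds and arrival sequences. Both comparisons extend to every work-conserving, size-blind discipline that serves each job at least at the average rate of the jobs ahead of it in attained service. With Poisson arrivals, load $\rho<1$ and a decreasing hazard rate, the stationary TLPS queue length satisfies $P(N\ge n)\le\rho^n$ for every threshold.

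**Key-words:** Two Level Processor Sharing, hyper-exponential distribution, queue length, stochastic order, coupling.

## 1 Introduction

A server that does not know the sizes of its jobs can still record how much service each job has received. For the highly variable sizes met in the Internet this is useful information, because a job that has received little service is likely to be short. The Two Level Processor Sharing (TLPS) discipline [8] uses it in the simplest way. Jobs whose attained service is below a threshold $\theta$ have priority over the others, and Processor Sharing (PS) is applied within each group.

Avrachenkov, Brown and Osipova [4] studied TLPS with Poisson arrivals and hyper-exponential job sizes. They computed the expected sojourn time, approximated the best threshold for two phases, and found gains over PS of up to about one half in their examples. By Little's law these are gains in the mean number of jobs. A router or a Web server keeps state for each open connection, so the peaks of that number matter as well. Here TLPS gives some cause for doubt, since it freezes the long jobs and feeds its low priority queue in batches. Is the gain in the mean paid for by more frequent long queues?

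The known comparisons of TLPS with PS concern means. Aalto, Ayesta and Nyberg-Oksanen [2] proved that TLPS has an expected sojourn time no larger than PS in the M/G/1 queue with a decreasing hazard rate (DHR). Extensions to more levels are given in [3, 1].

Comparisons in distribution are known for the extreme disciplines. Righter and Shanthikumar [13] proved that for DHR sizes the Foreground-Background (FB) discipline stochastically minimizes the queue length at each time among size-blind disciplines, and that non-preemptive disciplines maximize it. For log-convex densities the same is true of the whole queue length process [14, 12]; see [10, Theorems 3.1 and 3.2]. These results place both TLPS and PS between the extremes, but do not order them.

The closest result for intermediate disciplines is due to Nuyens and van der Weij [11]. For DHR sizes, the queue length under limited PS decreases stochastically with the number of service positions. Those disciplines lie between First Come First Served (FCFS) and PS, whereas TLPS lies between PS and FB. We know of no earlier comparison of TLPS with PS in distribution, nor of a comparison of their means for general renewal arrivals.

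Our results and their order of presentation are the following. In Section 2 we describe the model and a class of disciplines that *favor young jobs*. It contains TLPS with any threshold. In Section 3 we follow such a discipline up to a time $s$, switch to PS, and differentiate the departure times with respect to $s$. The derivative has no fixed sign, and the main step is to show that its conditional expectation has one.

In Section 4 we prove that, for DHR sizes and arbitrary arrival times, every discipline of the class has at each time a queue stochastically no longer than under PS (Theorem 4). In Section 5 we prove that, for log-convex densities, the inequality holds at all times simultaneously under a suitable coupling (Theorem 5). This covers all hyper-exponential distributions. In both theorems the condition on the sizes is necessary, already for TLPS with two jobs.

In Section 6 we deduce bounds in steady state, compare thresholds, and show that the inequalities for this class cannot be reversed for an increasing hazard rate. The combinatorial lemma behind both theorems is proved in the Appendix.

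## 2 Model description

### 2.1 Main definitions

A single server of unit speed starts empty. Jobs arrive at times $0\le t_1\le t_2\le\cdots$, finitely many in each bounded interval. Batches are allowed, and no stability condition is imposed. We take the arrival times to be deterministic. By conditioning, our inequalities between probabilities extend to any arrival process independent of the sizes.

The sizes $X_1,X_2,\dots$ are i.i.d. with distribution $F$ on $(0,\infty)$, and $\overline F=1-F$. We use two classes of distributions.

- $F$ is *DHR* if $\overline F$ is positive and log-convex. Then $F$ has a density $f$ whose hazard rate $h=f/\overline F$ is positive and nonincreasing.
- $F$ has a *log-convex density* if it has a density $f$ that is positive and log-convex on $(0,\infty)$.

A positive log-convex function $g$ has nondecreasing ratios $x\mapsto g(x+u)/g(x)$ for $u\ge0$. Since $1/h(x)=\int_0^\infty f(x+u)/f(x)\,du$, the second class is contained in the first. Sums of log-convex functions are log-convex, so the second class contains the hyper-exponential distributions
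$$\overline F(x)=\sum_i p_ie^{-\mu_ix}$$
with finitely or infinitely many phases. It also contains the Pareto distributions $\overline F(x)=(1+cx)^{-\alpha}$, and the Weibull and gamma distributions with shape parameter at most one.

The *age* $x_i(t)$ of job $i$ is the service it has received by time $t$. A *discipline* $\pi$ serves the jobs present at rates $\pi_i(t)\ge0$ that sum to one. The rates are measurable functions of $t$ and of the observed past, that is, of which jobs have left and when. Thus all our disciplines are work-conserving and size-blind.

Let $\mathcal F_s$ denote the observed past at time $s$. It is unchanged if the size of an unfinished job is replaced by any other value exceeding its age. Hence, given $\mathcal F_s$, the sizes of the unfinished jobs, including future ones, are independent with densities
$$f(x)/\overline F(x_i(s)),\qquad x>x_i(s).\tag{1}$$

We write $N^\pi(t)$ for the number of jobs present and $D_1^\pi\le D_2^\pi\le\cdots$ for the successive departure times. If there is no $j$-th departure, $D_j^\pi=\infty$. Then
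$$N^\pi(t)=\#\{i:t_i\le t\}-\#\{j:D^\pi_j\le t\}.\tag{2}$$

For random vectors, $Y\le_{st}Z$ means that $E\Psi(Y)\le E\Psi(Z)$ for all bounded continuous nondecreasing $\Psi$. By convolution with a smooth kernel, it suffices to test smooth $\Psi$ with bounded gradient. Strassen's theorem [6, Theorem 1] states that $Y\le_{st}Z$ if and only if the two vectors can be realized on one probability space with $Y\le Z$ in every coordinate.

### 2.2 Disciplines that favor young jobs

We say that $\pi$ *favors young jobs* if, at every time, the jobs present can be listed as $i_1,\dots,i_n$ in order of nonincreasing age so that
$$\pi_{i_{m+1}}\ \ge\ \frac1m\sum_{l=1}^m\pi_{i_l},\qquad m=1,\dots,n-1.\tag{3}$$
It *favors old jobs* if the same holds with all inequalities reversed.

Under TLPS with threshold $\theta\in(0,\infty)$, the jobs of age less than $\theta$ share the server equally. If there are none, all jobs share it equally. We denote the resulting queue length by $N^\theta(t)$.

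Condition (3) holds whenever a younger job is never served more slowly than an older one. So it holds for TLPS, for FB, and for multilevel disciplines that use PS or FB inside each level. It also holds for sharing in proportion to a positive nonincreasing function of age. FCFS and limited PS favor old jobs.

## 3 Switching to Processor Sharing

### 3.1 Notations

Throughout this section $F$ is DHR. Fix a discipline $\pi$ and a horizon $H$. Discard the jobs that arrive after $H$, and let $J$ be the number of the others.

For $0\le s\le H$, let $\pi^s$ follow $\pi$ before time $s$ and PS from then on. Let $D(s)=(D_1(s),\dots,D_J(s))$ be its successive departure times. All the $\pi^s$ act on the same job sizes, and
$$D_j(0)\wedge H=D_j^{PS}\wedge H,\qquad D_j(H)\wedge H=D_j^\pi\wedge H.\tag{4}$$

In the system $\pi^s$ we give each job present after time $s$ a number $\xi_i$, called its *lead*, by three rules.

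1. A job present at time $s$ starts with $\xi_i=\pi_i(s)-1/N^\pi(s)$.
2. A job that arrives later starts with $\xi_i=0$.
3. When a job leaves, its lead is divided equally among the jobs that remain.

The leads always sum to zero, and $\sum_i|\xi_i|\le2$.

By (1), for each $s$ the departures after $s$ almost surely occur one at a time and not at arrival times. Indeed, the first such coincidence would make one size equal to one of finitely many affine functions of the other sizes.

If the $j$-th departure occurs after $s$, let $G_j(s)$ be the lead of the departing job multiplied by the number of jobs present just before it leaves. Otherwise let $G_j(s)=0$. Note that $|G_j(s)|\le2J$.

### 3.2 The derivative of the departure times

Differentiating event times along a sample path is the basic device of perturbation analysis; see [5]. In our model it gives the following.

**Lemma 1.** *For every bounded smooth $\Psi:\mathbb R^J\to\mathbb R$ with bounded gradient,*
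$$E\Psi(D(H))-E\Psi(D(0))=-\int_0^H\sum_{j=1}^JE\big[\partial_j\Psi(D(s))\,G_j(s)\big]\,ds.\tag{5}$$

**Proof.** We first show that $D(s)$ is Lipschitz in $s$. Let $y$ and $y'$ be the vectors of remaining sizes under $\pi^s$ and $\pi^{s+\epsilon}$. They agree up to time $s$, so $\|y-y'\|_1\le2\epsilon$ up to time $s+\epsilon$.

After that both systems use PS. Suppose that they hold $n\ge1$ and $n'\ge1$ jobs, of which $m$ are common. Then, almost everywhere,
$$\frac d{dt}\|y-y'\|_1\le m\Big|\frac1n-\frac1{n'}\Big|-\Big(1-\frac mn\Big)-\Big(1-\frac m{n'}\Big)\le0.$$
The distance also cannot increase while one system is empty. So it never exceeds $2\epsilon$.

A job that leaves one system at a time $t\ge s$ therefore has at most $2\epsilon$ of work left in the other. There it is served at rate at least $1/J$ from time $t+\epsilon$ at the latest. Hence the completion time of each job, and so each $D_j(s)$, is Lipschitz with constant $2J+1$.

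Next we show that $D_j'(s)=-G_j(s)$ for almost every pair consisting of $s$ and a sample point. By Fubini's theorem we may assume the following: $s$ is not an arrival or departure time of $\pi$; the ages under $\pi$ have derivatives $\pi_i(s)$ at $s$; and $\pi^s$ has none of the coincidences described in Section 3.1. By continuity, the order of the events after $s$ does not change when $s$ is moved slightly.

Consider the derivative with respect to $s$ of the age of a job present at a fixed time $t>s$ that is not an event time. We show by induction over the events that this derivative is the lead of the job.

Before the first event, the age is $x_i(s)+(t-s)/N^\pi(s)$, which gives rule 1. The derivative is constant in $t$ between events. Arrival times do not depend on $s$, so an arrival leaves the existing derivatives unchanged, and the new job has derivative zero. This is rule 2.

Suppose that the first event after $t$ is the departure of job $i$, with $n$ jobs present. It occurs at $D=t+n(X_i-x_i(t))$, so $D'=-n\xi_i$. If $n\ge2$, the rate of each other job changes at time $D$ from $1/n$ to $1/(n-1)$. The derivative of its age therefore increases by
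$$-D'\Big(\frac1{n-1}-\frac1n\Big)=\frac{\xi_i}{n-1}.$$
This is rule 3, and the induction is complete.

Departures before $s$ do not move, so $D_j'(s)=-G_j(s)$ for all $j$. Integrating the derivative of $\Psi(D(s))$ and taking expectations gives (5). ∎

The variable $G_j(s)$ can be negative even if $\pi$ favors young jobs. Suppose that two jobs are present and $\pi$ serves the younger one. From youngest to oldest, the leads are $(\frac12,-\frac12)$. After an arrival they are $(0,\frac12,-\frac12)$. If the oldest job now leaves, they become $(-\frac14,\frac14)$, and the advantage has passed to the older of the two remaining jobs. So (3) is not preserved along sample paths, and we have to average over the identities of the departing jobs.

### 3.3 An inequality for weighted leads

We describe this average in a finite setting. Take finitely many jobs with a total order, where $a\prec b$ is read as "$a$ is younger than $b$". Start with a set $S_0$ of present jobs, with leads that sum to zero, and with weight one. Call a job *known* if it belongs to $S_0$ or has already arrived. Then run a fixed finite list of steps of three kinds, where $S$ denotes the current set of present jobs.

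- *Arrival.* A prescribed job, younger than all known jobs, joins $S$ with lead zero.
- *Weighting.* The weight is multiplied by $\prod_{i\in S}\beta(i)$. Here $\beta$ is a prescribed nonnegative nondecreasing function on the known jobs.
- *Departure.* Some job $j\in S$ is removed, and its lead is divided equally among the others. The weight is multiplied by $\eta(j)$. Here $\eta$ is a prescribed nonnegative nonincreasing function on the known jobs.

The functions $\beta$ and $\eta$ may change from step to step. We assume that the list never calls for a departure from the empty set. A *scenario* $\sigma$ is a choice of the removed job in each departure step, and $w(\sigma)$ is its final weight.

**Lemma 2.** *Mark one departure step, and let $\zeta(\sigma)$ be the lead of the job removed in it. Suppose that $\eta\equiv1$ in all later departure steps, if there are any. If the initial leads, listed from oldest to youngest, satisfy (3) in place of the rates, then*
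$$\sum_\sigma w(\sigma)\zeta(\sigma)\ge0.$$

**Proof.** See the Appendix. ∎

### 3.4 The conditional expectation of the derivative

**Lemma 3.** *Let $\pi$ favor young jobs, and let $0\le s\le H$ and $1\le j\le J$.*

*(a) If $F$ is DHR, then $E[G_j(s)\mid\mathcal F_s,D_1(s),\dots,D_j(s)]\ge0$.*

*(b) If $F$ has a log-convex density, then $E[G_j(s)\mid\mathcal F_s,D_1(s),\dots,D_J(s)]\ge0$.*

*Both inequalities are reversed if $\pi$ favors old jobs.*

**Proof.** We work conditionally on $\mathcal F_s$. We may suppose that the system is not empty at time $s$ and that the $j$-th departure has not yet occurred.

Order the jobs present at time $s$ by the list in (3). Declare the later jobs successively younger in order of arrival, breaking ties arbitrarily. Under PS this order remains consistent with the ages.

Let $d_1<\dots<d_k$ be the departure times after $s$ on which we condition. Thus $d_k=D_j(s)$ in (a) and $d_k=D_J(s)$ in (b). Let $\sigma_1,\dots,\sigma_k$ be the jobs that leave at these times.

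The times alone determine the queue length $N(u)$ on $[s,d_k]$. So they also determine, for each job unfinished at $s$, the quantity
$$x_i(t)=x_i(s)+\int_{s\vee t_i}^t\frac{\mathbf 1\{N(u)>0\}}{N(u)}\,du,\qquad s\vee t_i\le t\le d_k,$$
where $0/0=0$. This is the age of job $i$ at time $t$ if the job is still present. We use the formula whether or not it is present. Among the jobs that arrive before $d_l$, the value $x_i(d_l)$ is positive and nondecreasing for the order $\prec$. The increment $x_i(d_{l+1})-x_i(d_l)$ is the same for all of these jobs.

The outcome $(d,\sigma)$ occurs exactly when $X_{\sigma_l}=x_{\sigma_l}(d_l)$ for every $l$, and $X_i>x_i(d_k)$ for the jobs present just after $d_k$. For fixed $\sigma$, the map from $(d_l)$ to $(x_{\sigma_l}(d_l))$ is one-to-one, piecewise affine and triangular, with diagonal entries $1/N(d_l-)$. Its Jacobian therefore does not depend on $\sigma$.

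Let $S_l$ be the set of jobs present just after $d_l$. By (1), the conditional probability of $\sigma$ given $d$ is proportional to
$$\prod_{l=1}^kf\big(x_{\sigma_l}(d_l)\big)\prod_{i\in S_k}\overline F\big(x_i(d_k)\big).\tag{6}$$

Take $g=\overline F$ in case (a). Take $g=f$ in case (b), where $S_k$ is empty. For the jobs that arrive before $d_l$ put
$$\eta_l(i)=\frac{f(x_i(d_l))}{g(x_i(d_l))}\quad(l\le k),\qquad \beta_l(i)=\frac{g(x_i(d_{l+1}))}{g(x_i(d_l))}\quad(l<k).$$
The factors $\beta_l(i)$ of each job telescope. Hence (6) equals
$$C\,\prod_{l=1}^k\eta_l(\sigma_l)\ \prod_{l=1}^{k-1}\prod_{i\in S_l}\beta_l(i).$$
Here $C$ is the product, over the jobs that arrive before $d_k$, of $g(x_i(d_l))$ at the first $d_l$ after $t_i$. It does not depend on $\sigma$.

Since $g$ is log-convex, each $\beta_l$ is nondecreasing. In case (a), $\eta_l(i)=h(x_i(d_l))$ is nonincreasing, and the departure of interest is the last one in the list. In case (b), $\eta_l\equiv1$.

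Now form the following list of steps. For $l=1,\dots,k$, with $d_0=s$, take the arrivals in $(d_{l-1},d_l)$, then a departure with $\eta_l$, and then, if $l<k$, a weighting with $\beta_l$. Mark the departure at time $D_j(s)$. The initial leads differ from the rates $\pi_i(s)$ by a constant, so they satisfy (3).

Lemma 2 shows that the lead of the marked departing job has nonnegative conditional expectation. The other factor of $G_j(s)$ is positive and is determined by $d$. This proves (a) and (b).

The leads are linear in their initial values. If $\pi$ favors old jobs, we apply the same argument to $-\xi$. ∎

## 4 Job size distribution with decreasing hazard rate

**Theorem 4.** *For a distribution $F$ on $(0,\infty)$ the following are equivalent.*

*(i) $F$ is DHR.*

*(ii) For every arrival sequence, every discipline $\pi$ that favors young jobs and every $t\ge0$,*
$$N^\pi(t)\le_{st}N^{PS}(t).$$

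*(iii) $EN^\theta(t)\le EN^{PS}(t)$ for every threshold $\theta$, every $t\ge0$ and every arrival sequence of two jobs.*

*If $F$ is DHR and $\pi$ favors old jobs, then $N^\pi(t)\ge_{st}N^{PS}(t)$ for every arrival sequence and every $t$.*

**Proof.** Assume (i), and take $H>t$. Apply (5) to $\Psi(d)=\psi(d_j)$, where $\psi$ is smooth, bounded and nondecreasing with bounded derivative. Lemma 3(a) gives $E[\psi'(D_j(s))G_j(s)]\ge0$. Therefore $D_j(H)\le_{st}D_j(0)$, and by (4),
$$P(D_j^\pi\le t)\ge P(D_j^{PS}\le t)\qquad\text{for all }j.$$
By (2) this is (ii). If $\pi$ favors old jobs, all these inequalities are reversed.

Clearly (ii) implies (iii).

Assume (iii). Let two jobs arrive at times $0$ and $2y$, where $0<y<\theta/2$. If neither has left by time $2\theta$, their ages at that time are $(\theta,\theta)$ under TLPS and $(\theta+y,\theta-y)$ under PS.

The workload does not depend on the discipline, so $P(N(2\theta)\ge1)$ is the same in the two systems. Thus (iii) orders the probabilities $P(N(2\theta)=2)$, which gives
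$$\overline F(\theta)^2\le\overline F(\theta+y)\,\overline F(\theta-y),\qquad0<y<\theta/2.$$
Since $\overline F(0+)=1$, repeated use of this inequality shows that $\overline F$ is positive everywhere. The function $\log\overline F$ is monotone, and it is midpoint convex on every interval $(x,2x)$. Hence it is convex, which is (i). ∎

## 5 Job size distribution with log-convex density

For hyper-exponential sizes we can compare whole trajectories. The coupling below uses the same arrival times in the two systems. The job sizes are i.i.d. with distribution $F$ in each system, but a given job need not have the same size in both.

**Theorem 5.** *For a distribution $F$ on $(0,\infty)$ the following are equivalent.*

*(i) $F$ has a log-convex density.*

*(ii) For every arrival sequence and every discipline $\pi$ that favors young jobs, there is a coupling under which, almost surely,*
$$N^\pi(t)\le N^{PS}(t)\qquad\text{for all }t\ge0.\tag{7}$$

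*(iii) Such a coupling exists for TLPS with every threshold and every arrival sequence of two jobs.*

*Under any coupling satisfying (7), the two systems almost surely have the same busy periods. If (i) holds and $\pi$ favors old jobs, there is a coupling with (7) reversed.*

**Proof.** Assume (i). Let $\Psi$ be as in Lemma 1 and nondecreasing. Each $\partial_j\Psi(D(s))$ is a nonnegative function of $D(s)$. By Lemma 3(b), the right side of (5) is at most zero. Thus $D(H)\le_{st}D(0)$.

By Strassen's theorem and (4), the sequences $(D_j^\pi\wedge H)_{j\ge1}$ and $(D_j^{PS}\wedge H)_{j\ge1}$ can be coupled so that the first lies below the second. Their coordinates with $j>J$ all equal $H$.

These couplings are probability measures on the compact metrizable space $[0,\infty]^{\mathbb N}\times[0,\infty]^{\mathbb N}$. Take a weak limit along a sequence $H\to\infty$. Its marginals are the laws of $(D_j^\pi)$ and $(D_j^{PS})$. It is carried by the closed set on which $D_j^\pi\le D_j^{PS}$ for all $j$. By (2) we obtain (7). The proof for a discipline that favors old jobs is the same with the inequalities reversed.

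Under (7), the $\pi$ system is empty whenever the PS system is. At any fixed time these two events have equal probability, because the workload does not depend on the discipline. So almost surely they coincide at all rational times, and by right-continuity at all times. This proves the claim about busy periods.

Clearly (ii) implies (iii).

Assume (iii). By Theorem 4, $F$ is DHR. So it has a positive nonincreasing density $f$, which we take right-continuous. Let two jobs arrive at times $0$ and $2y$, where $0<y<\theta/2$.

Under the coupling, $D_1^\theta\le D_1^{PS}$ and $D_2^\theta\le D_2^{PS}$. The law of $D_2$ does not depend on the discipline, so $D_2^\theta=D_2^{PS}$ almost surely. On the event $\{D_1>2\theta\}$ we have $D_2=X_1+X_2$. Comparing the probabilities of $\{D_1>2\theta,\ D_2\in B\}$ for a Borel set $B$, we get
$$P(X_1>\theta,\ X_2>\theta,\ X_1+X_2\in B)\le P(X_1>\theta+y,\ X_2>\theta-y,\ X_1+X_2\in B).$$

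Put $\varphi_v(x)=f(x)f(v-x)$. For almost every $v>2\theta$, the last inequality gives
$$\int_\theta^{v-\theta}\varphi_v(x)\,dx\le\int_{\theta+y}^{v-\theta+y}\varphi_v(x)\,dx.$$
Since $\varphi_v(x)=\varphi_v(v-x)$, this is equivalent to
$$\int_\theta^{\theta+y}\varphi_v(x)\,dx\le\int_{\theta-y}^\theta\varphi_v(x)\,dx.$$
Both sides are continuous in $v$, so the inequality holds for every $v>2\theta$. For fixed $v$, a primitive of $\varphi_v$ is therefore locally midpoint concave on $(0,v/2)$, and hence concave on $(0,v/2]$.

Let $p<q$ be continuity points of $f$, and take $v=p+q$. The derivative of the primitive at $p$ is at least its left derivative at $v/2$. That is,
$$f(p)f(q)\ge f\big(\tfrac v2-\big)f\big(\tfrac v2\big)\ge f\big(\tfrac{p+q}2\big)^2.$$
By right-continuity, the inequality between the outer terms extends to all $p,q>0$. So $\log f$ is monotone and midpoint convex, hence convex. ∎

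In particular, for hyper-exponential sizes and any threshold, the maximal queue length over any interval is stochastically no larger under TLPS than under PS. Likewise, the first time at which the queue exceeds a given level is stochastically no earlier.

## 6 Consequences and examples

### 6.1 The system in steady state

Let the arrivals form a renewal process of rate $\lambda>0$, independent of the sizes, with $\rho=\lambda EX_1<1$. Let the rates of $\pi$ depend only on the ages of the jobs present. The system then regenerates at the start of each busy period. The mean cycle length is finite and does not depend on $\pi$. We write $N^\pi$ for a variable with the time-average law of the queue length, and $\overline T^\pi$ for the expected sojourn time.

We use the classical fact [7, Section 3.3] that with Poisson arrivals $P(N^{PS}=n)=(1-\rho)\rho^n$, whatever the size distribution.

**Proposition 6.** *In this setting, let $F$ be DHR and let $\pi$ favor young jobs.*

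*(a) $N^\pi\le_{st}N^{PS}$ and $\overline T^\pi\le\overline T^{PS}$.*

*(b) With Poisson arrivals,*
$$P(N^\pi\ge n)\le\rho^n,\qquad n\ge1.$$
*For TLPS with any threshold, the inequality is strict for all $n\ge2$ if $F$ is hyper-exponential but not exponential.*

*(c) With Poisson arrivals and a log-convex density, the queue length exceeds $n$ during a busy period with probability at most $\rho^n$.*

**Proof.** For (a), average the inequality of Theorem 4 over the arrivals and over time, and apply Little's law. The bound in (b) follows from (a).

To prove strictness, start a busy period at time $0$ and let
$$A_t=\{N(t)\ge n,\ \text{and}\ N(u)\ge1\text{ for all }u\le t\}.$$
Then $P(N\ge n)$ equals $\int_0^\infty P(A_t)\,dt$ divided by the mean cycle length. By Theorem 5, for each arrival sequence the event $A_t$ is no more likely under TLPS than under PS.

Let $t>n\theta$. With positive probability, the arrivals in $[0,t]$ are exactly $0=t_1<\dots<t_n<\theta$. Then $A_t$ means that no job has left by time $t$. Its conditional probability is $\prod_i\overline F(x_i)$, where the $x_i$ are the ages reached at time $t$ in the absence of departures. Under TLPS they all equal $t/n$. Under PS they are distinct and sum to $t$. For a hyper-exponential distribution with at least two distinct rates, $\log\overline F$ is strictly convex. So the product is strictly smaller under TLPS, which proves (b).

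For (c), consider PS first. Poisson arrivals see time averages, so a fraction $(1-\rho)\rho^n$ of them find $n$ jobs. Exactly one arrival in each cycle finds the system empty. Hence the expected number of arrivals in a cycle that find $n$ jobs is $\rho^n$. This bounds the probability that the PS queue exceeds $n$ during a busy period, and Theorem 5 transfers the bound to $\pi$. ∎

The bound in (b) is attained by exponential sizes. Part (c) was proved for FB by Nuyens [9].

### 6.2 Comparison of thresholds

Because the arrival times are arbitrary, the theorems can be applied to the low priority queue alone.

**Proposition 7.** *Let $0<\theta<\theta'$, and let $\pi$ be the three level discipline with thresholds $\theta$ and $\theta'$ and PS in each level. Fix any arrival sequence. If $F$ is DHR, then $N^\pi(t)\le_{st}N^\theta(t)$ for every $t$. If $F$ has a log-convex density, there is a coupling with $N^\pi(t)\le N^\theta(t)$ for all $t$.*

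**Proof.** Work on a finite horizon, and condition on the variables $X_i\wedge\theta$. The queue of jobs of age less than $\theta$ is then deterministic and is the same in the two systems. Delete its busy periods from the time axis.

What remains is a queue with deterministic batch arrivals. Its sizes are i.i.d. with density $f(\theta+x)/\overline F(\theta)$, which inherits the assumed property of $F$. One system serves this queue by PS, and the other by TLPS with threshold $\theta'-\theta$.

Apply Theorem 4 or Theorem 5, restore the deleted periods, and remove the conditioning. In the log-convex case, pass to an infinite horizon as in the proof of Theorem 5. ∎

In contrast, two different thresholds of TLPS cannot be ranked uniformly over arrival sequences when $\log\overline F$ is strictly convex. Let two jobs arrive at times $0$ and $\theta$. In the absence of departures, threshold $\theta$ makes their ages equal at time $2\theta$. Any other threshold $\theta'$ gives some service to the first job during $(\theta,2\theta)$, and so leaves the ages unequal. Therefore
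$$P(N^\theta(2\theta)=2)<P(N^{\theta'}(2\theta)=2).$$
Every threshold is thus strictly the best one in some situation. Choosing among them requires a traffic model and a criterion, as in [4].

### 6.3 Increasing hazard rate

The extremal results for FB and FCFS are reversed when the hazard rate is increasing [13]. Theorem 4 has no such mirror image for the class (3).

Let all sizes equal $4$, and let three jobs arrive at times $0$, $2$ and $4$. Let $\pi$ use FB until time $4$ and PS afterwards. At time $4$ the ages are $(3,1,0)$ under PS and $(2,2,0)$ under $\pi$. The departure times are
$$D^{PS}=(7,11,12),\qquad D^\pi=(10,10,12).$$
So $\pi$ holds more jobs than PS during $[7,10)$ and fewer during $[10,11)$.

## 7 Conclusion

For hyper-exponential job sizes, the gain of TLPS over PS has no cost in queue length. For any threshold and any arrival times, the two systems can be coupled so that they have the same busy periods and TLPS never holds more jobs. This property characterizes log-convex densities, and the corresponding comparison at fixed times characterizes the DHR class. Both comparisons hold for every discipline that favors young jobs in the sense of (3).

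In particular, in the model of [4] a threshold tuned to the expected sojourn time cannot increase the stationary probability of exceeding any given number of jobs, relative to PS. We have not determined the decay rate of that probability under TLPS, nor the threshold that optimizes it.

## 8 Appendix: Proof of Lemma 2

At each position in the list of steps, the set $U$ of known jobs and the number $n$ of present jobs do not depend on the scenario. If $n\le1$ at some position before the marked step, all leads vanish from then on and there is nothing to prove. So assume that $n\ge2$ at all these positions. We write $S+b$ for $S\cup\{b\}$ and $S-a$ for $S\setminus\{a\}$.

A *table* at a given position is a family of numbers
$$c_S(a,b)=-c_S(b,a),\qquad S\subset U,\quad|S|=n,\quad a,b\in S.$$
It defines the linear forms
$$L_S(\xi)=\sum_{a,b\in S}\xi_a\,c_S(a,b)=\sum_{a,b\in S,\ a\prec b}(\xi_a-\xi_b)\,c_S(a,b).\tag{8}$$
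For $R\subset U$ with $|R|=n-1$, for $z\preceq a$ in $R$, and for $b\in U\setminus R$ with $b\succ a$, put
$$\Delta_R(z,a;b)=c_{R+b}(z,b)-c_{R+b}(z,a).$$
The case $z=a$ is allowed, and gives $\Delta_R(a,a;b)=c_{R+b}(a,b)$. We call the table *regular* if every $\Delta_R(z,a;b)$ is nonnegative and nondecreasing in $b$ on this range.

We prove the following claim by backward induction.

*At each position before the marked step there is a regular table with this property: for every $S$ and every zero-sum $\xi$, the sum of (weight) $\times\,\zeta$ over all continuations from $(S,\xi)$ equals $L_S(\xi)$.*

Here the weight of a continuation counts only the remaining steps.

**The marked step.** At a position after the marked step, let $W(S)$ be the total weight of all continuations from the set $S$. This function is nonnegative, and it does not decrease when a member of $S$ is replaced by an older known job outside $S$. Indeed, $W\equiv1$ at the end of the list. Going backwards through an arrival of $o$, a weighting, or a departure with $\eta\equiv1$ replaces $W(S)$ by
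$$W(S+o),\qquad W(S)\prod_{i\in S}\beta(i),\qquad\text{or}\qquad\sum_{j\in S}W(S-j),$$
respectively. Each operation preserves both properties.

Now let $W$ refer to the position just after the marked step. The sum to be represented just before that step is $\sum_{a\in S}\xi_a\eta(a)W(S-a)$. Since $\xi$ sums to zero, it equals $L_S(\xi)$ for
$$c_S(a,b)=\frac1n\big[\eta(a)W(S-a)-\eta(b)W(S-b)\big].$$
For this table,
$$n\,\Delta_R(z,a;b)=\eta(a)W(R-a+b)-\eta(b)W(R).$$
By the monotonicity of $\eta$ and $W$, this is nonnegative and nondecreasing in $b\succ a$. So the table is regular.

For an earlier step, let $c$ be a regular table just after it. We construct a regular table $\tilde c$ just before it. In each case $n$ is the number of jobs present before the step.

**A weighting step.** Take $\tilde c_S=c_S\prod_{i\in S}\beta(i)$. Then
$$\tilde\Delta_R(z,a;b)=\beta(b)\,\Delta_R(z,a;b)\prod_{i\in R}\beta(i).$$
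This is a product of nonnegative nondecreasing functions of $b$.

**An arrival step.** Let $o$ be the new job. Its lead is zero, so the sum to be represented is
$$\sum_{a,b\in S}\xi_a\,c_{S+o}(a,b)-\sum_{a\in S}\xi_a\,c_{S+o}(o,a).$$
Since $\xi$ sums to zero, we may take
$$\tilde c_S(a,b)=c_{S+o}(a,b)+\frac1n\big[c_{S+o}(o,b)-c_{S+o}(o,a)\big].$$
Then
$$\tilde\Delta_R(z,a;b)=\Delta_{R+o}(z,a;b)+\frac1n\,\Delta_{R+o}(o,a;b).$$
Because $o\prec a$, both terms are nonnegative and nondecreasing in $b$.

**A departure step.** A departure does not change the differences between the leads of the remaining jobs. By the second expression in (8), we may take
$$\tilde c_S(a,b)=\sum_{j\in S\setminus\{a,b\}}\eta(j)\,c_{S-j}(a,b).$$
For $z=a$ this gives
$$\tilde\Delta_R(a,a;b)=\sum_{j\in R-a}\eta(j)\,\Delta_{R-j}(a,a;b),$$
which is nonnegative and nondecreasing in $b$. For $z\prec a$ it gives
$$\tilde\Delta_R(z,a;b)=\sum_{j\in R\setminus\{z,a\}}\eta(j)\,\Delta_{R-j}(z,a;b)+\big[\eta(a)\phi(b)-\eta(b)\phi(a)\big],$$
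where
$$\phi(y)=c_{R-a+y}(z,y)=\Delta_{R-a}(z,z;y).$$
By the regularity of $c$, the function $\phi$ is nonnegative and nondecreasing on the known jobs $y\succ z$ outside $R-a$. These include $a$ and every admissible $b$. Since $\eta$ is nonnegative and nonincreasing, the bracket is nonnegative and nondecreasing in $b\succ a$. The same is true of each term of the sum. This completes the induction.

**The initial leads.** Let $c$ and $L$ belong to the set $S_0$ at the start of the list. Write $S_0=\{i_1,\dots,i_n\}$ from oldest to youngest, and let $e_i$ denote the unit vectors. The vectors
$$v_m=e_{i_{m+1}}-\frac1m\sum_{l=1}^me_{i_l},\qquad m=1,\dots,n-1,$$
form an orthogonal basis of the zero-sum vectors. Condition (3) says that $\langle\xi,v_m\rangle\ge0$ for every $m$. So $\xi$ is a nonnegative combination of the $v_m$, and it suffices to show that $L(v_m)\ge0$.

Put $a=i_{m+1}$, $B=\{i_1,\dots,i_m\}$ and $Z=\{i_{m+2},\dots,i_n\}$. By (8),
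$$L(v_m)=\Big(1+\frac1m\Big)\sum_{b\in B}c(a,b)+\frac1m\sum_{z\in Z}\sum_{b\in B}\big[c(z,b)-c(z,a)\big].$$
Here $c(a,b)=\Delta_{S_0-b}(a,a;b)\ge0$ and $c(z,b)-c(z,a)=\Delta_{S_0-b}(z,a;b)\ge0$. Hence
$$\sum_\sigma w(\sigma)\zeta(\sigma)=L(\xi)\ge0.\qquad∎$$
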